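\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def \calZ {\mathcal{Z}}
\def \calE {\mathcal{E}}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \eps {\varepsilon}
\def \one {\mathbf{1}}
\def \g {\,|\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{Bottlenecks: The size of a reparameterizable quadrature compound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadrature compound replaces a mixing distribution by finitely many weighted points. It is reparameterizable when the weights are fixed and only the points move with the parameter. We determine how many points this takes. For every connected family comparable with a doubling measure on a cube, in any dimension, the least size of a rule exact to degree $k$ is given up to constant factors by an explicit integral. The integral adds up the mass that the family moves between clusters, each part divided by the capacity of the bottleneck it must cross. No smoothness of the densities is assumed. The lower bound uses only continuity of the points, and it is attained by points that are smooth in the parameter. When mass must cross a gap in the support, the size is exponential in $k$, and we find the exponent. For Gaussian components we deduce the best accuracy of any reparameterizable quadrature compound, with parameter derivatives converging at the same rate.
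\end{abstract}

\section{Introduction}

A mixing distribution $\mu_\lambda$ and a conditional density $p(x\g z)$ determine a compound distribution $p_\lambda$. Dillon and Langmore~\cite{DL} replace it by a finite mixture $q_\lambda$, the \emph{quadrature compound} (QC):
\begin{align}
\label{eq:qc}
p_\lambda(x)=\int p(x\g z)\,d\mu_\lambda(z),\qquad
q_\lambda(x)=\sum_{n=1}^N w_n\,p(x\g z_n(\lambda)).
\end{align}
If the weights do not depend on $\lambda$, the index $n$ is drawn from a fixed distribution, and samples from $q_\lambda$ can be differentiated through the points $z_n(\lambda)$. This property, reparameterizability, is the purpose of their diffeomixture. It also restricts their schemes. For the quantile midpoint scheme they prove an error of $O(N^{-2})$. Gaussian quadrature is far more accurate, but they observe that its weights in general change with the parameter. They leave higher dimensions to later work. The question behind these comparisons is how many points a reparameterizable QC really needs.

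To see what the answer depends on, take $d\ge2$, $\alpha>0$, and three families on $[-1,1]^d$ with densities proportional to
\begin{align}
\label{eq:three}
|z|^\alpha e^{\lambda z_1},\qquad |z_1|^\alpha e^{\lambda z_2},\qquad |z_1|^\alpha e^{\lambda z_1},\qquad \lambda\in[0,1].
\end{align}
Each single member has a positive rule of degree $k$ with $O(k^d)$ points. We will see that the first two families have reparameterizable rules of this size, while the third needs order $k^{d+\alpha}$. A heavy point cannot visit a region of low density without spoiling the rule. In the first family the points can go around the zero. In the second they need not cross it. In the third a fixed fraction of the mass must pass through the wall $z_1=0$, and only very light points can carry it.

For one measure at a time the theory is well developed. With free weights and Gaussian components, Ma, Wu and Yang~\cite{MWY} find the optimal number of points on an interval. Optimal equal-weight rules on spheres are due to Bondarenko, Radchenko and Viazovska~\cite{BRV}, and Ehler et al.~\cite{EEGGP} allow prescribed unequal weights on manifolds. For a doubling measure, Gilboa and Peled~\cite{GP} and Dai and Feng~\cite{DF} show that the least size of an equal-weight rule is of order the reciprocal of the smallest mass of a ball of radius $1/k$. An example of F\"orster, recalled in~\cite{GP}, shows that a gap in the support can exclude equal-weight rules of some exponentially large sizes. The fixed-weight existence proofs are topological and give no continuity in the measure. In a different setting, valleys between modes are known to force large derivatives in pushforward models~\cite{SDDD,TLEB}.

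Our main result, theorem~\ref{thm:main}, gives matching bounds for the size of a reparameterizable rule. The bounds hold family by family, in every dimension, and optimize over all choices of fixed weights. To our knowledge no such characterization was known even on an interval. Theorem~\ref{thm:gap} treats supports with gaps, and theorem~\ref{thm:qc} converts both results into the best possible accuracy in~\eqref{eq:qc}.

We assume throughout that the family has bounded likelihood ratios with respect to one reference measure. This excludes, for instance, the softmax-normal family of~\cite{DL}. Our constants depend on the dimension.

Sections~\ref{sec:law}--\ref{sec:qc} state the results and work out examples. Section~\ref{sec:proofs}, the longer part of the paper, contains the constructions and the proofs of optimality.

\section{The Bottleneck Law}
\label{sec:law}

Let $\calZ=[-1,1]^d$, and let $|\cdot|$ be the maximum norm. A \emph{family} is a map $\lambda\mapsto\mu_\lambda$ from a connected space $\Lambda$ to the probability measures on $\calZ$, continuous in the total variation norm. The space $\Lambda$ may be infinite dimensional. A dot denotes the derivative along a curve on which $\mu_\lambda$ is differentiable in that norm. The family is \emph{comparable} with a probability measure $\nu$ if, for some $A\ge2$,
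\[
\nu/A\le\mu_\lambda\le A\nu\qquad\text{for all }\lambda .
\]

\begin{definition}[Reparameterizable rule]
A \emph{reparameterizable rule} of size $N$ consists of constants $w_n>0$ with sum one and continuous maps $z_n:\Lambda\to\calZ$, $n=1,\ldots,N$. Its \emph{defect at degree $k$} is the least $\delta$ such that
\[
\Big|\int f\,d\mu_\lambda-\sum_n w_nf(z_n(\lambda))\Big|\le\delta\sup_\calZ|f|
\]
for every $\lambda$ and every polynomial $f$ of total degree at most $k$. The rule \emph{has degree $k$} if $\delta=0$, and $N_k$ is the least size of such a rule. The rule is \emph{smooth} if its points are $C^\infty$ functions of finitely many integrals $\int\varphi\,d\mu_\lambda$ of bounded functions $\varphi$.
\end{definition}

Polynomials resolve $\calZ$ uniformly in the angles $y_i=\arccos z_i$. We use these to identify $\calZ$ with $\Theta=[0,\pi]^d$, and write $Q(y,r)=\{x\in\Theta:|x-y|<r\}$.

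\begin{definition}[Doubling measure and capacity]
The measure $\nu$ is \emph{doubling} if $\nu(Q(y,2r))\le D\,\nu(Q(y,r))$ for all $y\in\Theta$ and $r>0$. Its \emph{capacity} at degree $k$ is $\nu_k(y):=\nu(Q(y,1/k))$.
\end{definition}

This local mass is the standard way to describe a doubling weight as seen by polynomials~\cite{MT}. It is lower semicontinuous, so the sets $G_t:=\{\nu_k>t\}$ are open in $\Theta$. Their connected components are the clusters at level $t$, in the sense of Hartigan~\cite{Hartigan}.

\begin{definition}[Bottleneck integral]
For an open set $G\subset\Theta$, the \emph{mobile mass} of the family is
\[
\theta(G):=1-\sum_{U}\inf_\lambda\mu_\lambda(U),
\]
where $U$ runs over the components of $G$. The \emph{bottleneck integral} is
\[
B_k:=\int_0^\infty\theta(G_t)\,\frac{dt}{t^2}.
\]
\end{definition}

Thus $\theta(G_t)$ is the mass that cannot be left permanently inside the clusters at level $t$. Mass that becomes mobile at level $t$ is charged $1/t$ per unit.

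\begin{theorem}[Bottleneck law]
\label{thm:main}
Let the family be comparable with a doubling measure. There are $c,C>0$, depending only on $d$, $D$ and $A$, such that
\[
cB_k\le N_k\le CB_k\qquad\text{for all }k\ge1 .
\]
The upper bound is attained by a smooth rule with $|\dot z_n|\le Ck^C\|\dot\mu\|$.
\end{theorem}

\subsection{One measure, and all reweightings of it}

Partition $\Theta$ into cubes of side between $1/(4k)$ and $1/(2k)$. On each cube, $\nu_k$ is comparable with the mass of that cube. Hence
\begin{align}
\label{eq:count}
\int_0^\infty\nu(\nu_k\le t)\,\frac{dt}{t^2}=\int\frac{d\nu}{\nu_k}\asymp k^d .
\end{align}
For a family consisting of one measure, this says $B_k\asymp k^d$, the size of Gaussian cubature.

At the other extreme, take all $\mu$ with $\nu/A\le\mu\le A\nu$. Keeping only the largest component gives $\theta(G)\le A(1-\max_U\nu(U))\le A(1-\sum_U\nu(U)^2)$. Testing each $U$ with the density $1+\frac12(\nu(U)-\one_U)$ gives $\theta(G)\ge\frac12(1-\sum_U\nu(U)^2)$. Therefore
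\[
N_k\asymp\E\left\{\frac1{b_k(Y,Y')}\right\},\qquad
b_k(y,y'):=\sup_{\text{paths from $y$ to $y'$}}\ \min_{\text{path}}\nu_k ,
\]
where $Y,Y'$ are independent samples from $\nu$.

\subsection{Zeros and walls}

Let $\nu$ have density proportional to $\rho(z)=|z|^\alpha$ or $\rho(z)=|z_1|^\alpha$, with $\alpha\ge0$. For $0<r\le1$,
\[
\nu(Q(y,r))\asymp r^d(\rho(z)+r^\alpha)\prod_i(\sin y_i+r),
\]
so $\nu$ is doubling. Suppose $\Theta$ splits, up to a null set, into pieces $\Theta_i$ such that any two points $x,y$ of one piece are joined by a path on which $\nu_k\ge c\min(\nu_k(x),\nu_k(y))$. Then each set $\Theta_i\cap G_{t/c}$ lies in one component of $G_t$, and
\begin{align}
\label{eq:pieces}
\theta(G_t)\le1-\sum_i\inf_\lambda\mu_\lambda(\Theta_i)+A\,\nu(\nu_k\le t/c).
\end{align}

For $\rho=|z|^\alpha$ and $d\ge2$, one piece suffices: move radially to the connected set $|z|=1/2$. By \eqref{eq:count}, every comparable family has $N_k\asymp k^d$. The same holds for $\alpha=0$ in every dimension.

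For $\rho=|z_1|^\alpha$, use the pieces $\pm z_1>0$ and straight paths to $(\pm\frac12,0,\ldots,0)$. Let $\Delta$ be the length of the range of $\mu_\lambda(z_1>0)$. The two base points are joined inside $G_t$ when $t\le ck^{-d-\alpha}$, and then only the last term of \eqref{eq:pieces} is needed. When $t\ge Ck^{-d-\alpha}$, the set $G_t$ misses the wall, so $\theta(G_t)\ge\Delta$. Also $\theta(G_t)\ge\nu(\nu_k\le t)/A$ for all $t$. Together with \eqref{eq:count} and \eqref{eq:pieces}, this gives
\[
N_k\asymp k^d+\Delta\,k^{d+\alpha}.
\]
This proves the claims about the families \eqref{eq:three}.

\section{Mixing Distributions with Gaps}
\label{sec:gap}

A doubling measure has full support. For separated clusters, the capacity is replaced by the growth rate of polynomials away from the support.

\begin{definition}[Regular measure]
Let $\nu$ have support $K\subset(-1,1)^d$, and let
\[
V(z):=\sup\Big\{\frac{\log|g(z)|}{\deg g}:\ \deg g\ge1,\ \sup_K|g|\le1\Big\}
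\]
be the extremal function of $K$, the supremum being over complex polynomials. We call $\nu$ \emph{regular} if $V$ is finite and continuous on $\mathbb C^d$, and for each $\eta>0$ there is $C_\eta$ such that $\sup_K|g|\le C_\eta e^{\eta\deg g}\|g\|_{L^2(\nu)}$ for all polynomials $g$.
\end{definition}

The second condition is the Bernstein--Markov property. It follows from the first if, for some $T$, every ball of small radius $r$ centered on $K$ has mass at least $r^T$~\cite[Proposition 3.3]{BLPW}. The uniform measure on a finite union of boxes is an example. Define
\[
V_*:=\inf\left\{t>0:\ \begin{array}{l}\mu_\lambda(U)\text{ is independent of }\lambda\text{ for every}\\ \text{component }U\text{ of }\{z\in\calZ:V(z)<t\}\end{array}\right\}.
\]
This is the height of the highest pass that mass is forced to cross.

\begin{theorem}[Exponent for gaps]
\label{thm:gap}
If the family is comparable with a regular measure, then
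\[
\lim_{k\to\infty}\frac1k\log N_k=V_* .
\]
For each $\eta>0$ there are smooth rules of degree $k$ and size $O(e^{k(V_*+\eta)})$ with $|\dot z_n|\le e^{O(k)}\|\dot\mu\|$.
\end{theorem}

For example, mix the uniform distributions on $[-b,-a]$ and $[a,b]$, where $0<a<b<1$, with a proportion that ranges over $[1/3,2/3]$. In the gap,
$V(z)=\frac12\operatorname{arccosh}\frac{a^2+b^2-2z^2}{b^2-a^2}$, so $V_*=V(0)=\frac12\log\frac{b+a}{b-a}$.

\section{Accuracy of Reparameterizable Quadrature Compounds}
\label{sec:qc}

Let $p(x\g z)=\phi(x-\gamma z)$, where $\phi$ is the standard Normal density on $\R^d$ and $\gamma>0$ is fixed. For $d=1$ this is, up to a change of coordinates, the kernel of a diffeomixture of two Normals with equal scale. Let $N(\eps)$ be the least size of a reparameterizable rule with $\sup_\lambda\|p_\lambda-q_\lambda\|_{L^1}\le\eps$. The rule need not be exact for any polynomial. Put
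\[
\kappa:=\left\lceil\frac{2\log(1/\eps)}{\log\log(1/\eps)}\right\rceil .
\]

\begin{theorem}[Optimal reparameterizable QC]
\label{thm:qc}
As $\eps\to0$, we have $N(\eps)\asymp B_\kappa$ in the setting of theorem~\ref{thm:main}, and $\log N(\eps)=(V_*+o(1))\kappa$ in the setting of theorem~\ref{thm:gap}. Both statements remain true if the rule is also required to be smooth and to satisfy $\|\dot p-\dot q\|_{L^1}\le\eps\|\dot\mu\|$.
\end{theorem}

A sample from $q_\lambda$ is $\gamma z_n(\lambda)$ plus Normal noise. In the doubling case, the pathwise gradient of a Lipschitz loss is therefore bounded by a power of $\log(1/\eps)$ times $\|\dot\mu\|$. Table~\ref{tab} lists the resulting rates for our examples.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Mass must cross & $N_k$ & Best error with $N$ points\\
\hline\hline
no wall or gap & $\Theta(k^d)$ & $\exp(-\Theta(N^{1/d}\log N))$\\
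\hline
a wall of order $\alpha$ & $\Theta(k^{d+\alpha})$ & $\exp(-\Theta(N^{1/(d+\alpha)}\log N))$\\
\hline
a gap of height $V_*>0$ & $e^{kV_*+o(k)}$ & $N^{-(1+o(1))\log\log N/(2V_*)}$\\
\hline
\end{tabular}
\caption{Optimal reparameterizable rules for the examples of sections~\ref{sec:law} and~\ref{sec:gap}.}
\label{tab}
\end{table}

\section{Construction and Optimality of the Schemes}
\label{sec:proofs}

Sections~\ref{sec:est}--\ref{sec:assemble} prove theorem~\ref{thm:main}. There $x,y$ denote angles, and constants depend only on $d,D,A$ unless we say otherwise. A polynomial $f(z)$ is regarded as an even periodic function of $y\in\R^d$.

\subsection{Estimates for doubling measures}
\label{sec:est}

Let $s=\log_2D$, fix an integer $m>2s+d$, and put $\omega(x,y)=k^d(1+k|x-y|)^{-m}$. Iterating the doubling condition gives
\begin{align}
\label{eq:slow}
\nu_k(x)\le D(1+k|x-y|)^s\nu_k(y),\qquad t_0:=\inf\nu_k\ge ck^{-s}.
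\end{align}
Summing over dyadic shells around $x$, we get
\begin{align}
\label{eq:shell}
\int\omega(x,y)\,d\nu(y)\le Ck^d\nu_k(x),\qquad
\int_\Theta\omega(x,y)\nu_k(y)\,dy\le C\nu_k(x).
\end{align}
Since infima are superadditive, $G\subset G'$ implies $\theta(G')\le\theta(G)$. Moreover $\nu_{k+1}\le\nu_k\le D\nu_{2k}$, $\theta(G_t)=0$ for $t<t_0$, and $\theta(G_t)\ge\nu(\nu_k\le t)/A$. With \eqref{eq:count}, these facts give
\begin{align}
\label{eq:growth}
ck^d\le B_k\le Ck^s,\qquad B_k\le B_{k+1},\qquad B_{2k}\le DB_k .
\end{align}

\subsection{Heavy points are trapped}

The first step below is the classical bound of a weight by the Christoffel function, as used in~\cite{GP,DF}. Continuity then confines each heavy point to one cluster.

\begin{proposition}
\label{prop:lower}
There is $c>0$ such that every reparameterizable rule with defect at most $ck^{-s}$ at degree $k$ has $N\ge cB_k$.
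\end{proposition}

\begin{proof}
By \eqref{eq:growth}, it suffices to prove the bound when the defect $\delta$ at degree $dmk$ is at most a small multiple of $t_0$. Let $J_1(u)$ be the multiple of $(\sin(ku/2)/\sin(u/2))^{2m}$ with integral one over a period, and set
\[
J(x,y)=\prod_i\big(J_1(x_i-y_i)+J_1(x_i+y_i)\big).
\]
In each argument this is a polynomial of degree at most $dmk$. On $\Theta$ it satisfies $0\le J\le C\omega$, $J(y,y)\ge ck^d$, and $\int_\Theta J(x,y)\,dy=1$.

Let $y_n(\lambda)$ be the points of the rule. Applying the rule to $J(\cdot,y_n(\lambda))$ and using \eqref{eq:shell}, we find $C_1\ge1$ with
\begin{align}
\label{eq:weight}
w_n\le C_1\nu_k(y_n(\lambda))\qquad\text{for all }n,\lambda .
\end{align}
Fix $t\ge t_0$ and call $n$ \emph{heavy} if $w_n>C_1t$. A heavy point never leaves $G_t$. Since $\Lambda$ is connected, it stays in one component $U(n)$.

For a component $U$ let $f_U(x)=\int_UJ(x,y)\,dy$. Put $e(x)=1-f_U(x)$ if $x\in U$, and $e(x)=1$ if $x\notin G_t$. If $x\in U$ and $y\notin U$, the segment between them meets $\{\nu_k\le t\}$. Then \eqref{eq:slow} gives $1\le D^2(1+k|x-y|)^{2s}(t/\nu_k(x))^2$. Integrating this against $J(x,y)$ over $y\notin U$ shows that
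\begin{align}
\label{eq:leak}
e(x)\le C\min(1,t/\nu_k(x))^2 .
\end{align}
Apply the rule to $f_U$, which takes values in $[0,1]$. By \eqref{eq:weight} and \eqref{eq:leak}, for every $\lambda$,
\[
\sum_{n\text{ heavy},\ U(n)=U}w_n\big(1-C(t/w_n)^2\big)
\le\mu_\lambda(U)+A\int_{\Theta\setminus U}f_U\,d\nu+\delta .
\]
Take the infimum over $\lambda$, separately for each $U$. Then sum over the at most $N$ components that contain a heavy point. Since $\sum_{U\not\ni x}f_U(x)\le e(x)$ and $\sum_nw_n=1$, we obtain
\[
\theta(G_t)\le C\sum_{n=1}^Nw_n\min(1,t/w_n)^2+C\int\min(1,t/\nu_k)^2\,d\nu+N\delta .
\]
Integrate against $dt/t^2$ over $t\ge t_0$, using $\int_0^\infty\min(1,t/a)^2t^{-2}dt=2/a$ and \eqref{eq:count}. The result is $B_k\le C(N+k^d)$.

It remains to see that $N\ge k^d$. Otherwise, for a fixed $\lambda$, some polynomial $g$ of degree less than $k$ in each variable vanishes at all the points and has $\sup|g|=1$. By Bernstein's inequality, $|g|\ge1/2$ on a ball $Q(x,1/(2dk))$. Then $\delta\ge\int g^2d\mu_\lambda\ge ct_0$, a contradiction.
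\end{proof}

\subsection{The quantile scheme along a path}

Our rules have two kinds of points. \emph{Mobile} points transport mass along paths. \emph{Anchored} points make small moves that cancel the remaining error. For the mobile points we use a smoothed version of the quantile scheme of~\cite{DL}. Laying equal-weight points along a path is an idea of Kane~\cite{Kane}.

Fix a nondecreasing $C^\infty$ function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We parameterize the polygonal path through $y_0,\ldots,y_\ell$ by the smooth curve $\Gamma(t)=y_0+\sum_{i=1}^\ell\psi(t-i+1)(y_i-y_{i-1})$, $0\le t\le\ell$.

\begin{lemma}
\label{lem:path}
Given $w>0$ and integers $n,\ell\ge0$, there are $C^\infty$ functions $t_1,\ldots,t_n:\R^{\ell+1}\to[0,\ell]$ with $|\dot t_r|\le C\ell\|\dot\tau\|_1/w$ and the following property. If $\tau_0,\ldots,\tau_\ell\ge0$ have sum $nw$, then for every $F\in C^1[0,\ell]$,
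\[
\Big|\sum_i\tau_iF(i)-w\sum_rF(t_r(\tau))\Big|\le w\int_0^\ell|F'| .
\]
\end{lemma}

\begin{proof}
Let $S_i=\tau_0+\cdots+\tau_{i-1}$ and $t_r=\sum_{i=1}^\ell\psi(r-S_i/w)$. The derivative bound is immediate. The $S_i$ are nondecreasing, so $r\le S_i/w$ implies $t_r\le i-1$, and $r\ge S_i/w+1$ implies $t_r\ge i$. For $i-1<t<i$, the quantity $w\,\#\{r:t_r\le t\}$ thus differs from $S_i$ by at most $w$. The two measures have equal mass, and their distribution functions differ by at most $w$ almost everywhere. Integrate by parts.
\end{proof}

\subsection{Exact correction by anchored points}

Perturbing a well-distributed configuration to make it exact is the strategy of~\cite{BRV}. To get smooth dependence we use a contraction in place of their degree argument.

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $v(u)=\frac1{2\pi}\sum_{a\in\mathbb Z}\chi(a/k)e^{iau}$. Let $\Phi(x,y)$ be the diagonal $d\times d$ matrix with entries
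\[
\Phi_{jj}(x,y)=\big(v(x_j-y_j)-v(x_j+y_j)\big)\prod_{i\ne j}\big(v(x_i-y_i)+v(x_i+y_i)\big).
\]
If $\deg f\le k$, then $\partial f/\partial y_j$ is a trigonometric polynomial of degree at most $k$ in each variable, odd in $y_j$ and even in the others. Hence
\begin{align}
\label{eq:reproduce}
\int_\Theta\Phi(x,y)\nabla f(x)\,dx=\nabla f(y),\qquad y\in\R^d .
\end{align}
By Poisson summation, $|v(u)|+k^{-1}|v'(u)|\le Ck(1+k\operatorname{dist}(u,2\pi\mathbb Z))^{-m}$. For $x,y\in\Theta$ we have $\operatorname{dist}(x_i\pm y_i,2\pi\mathbb Z)\ge|x_i-y_i|$. Therefore
\begin{align}
\label{eq:local}
|\Phi(x,y')|+k^{-1}|\nabla_{y'}\Phi(x,y')|\le C\omega(x,y)\quad\text{if }x,y\in\Theta,\ |y'-y|\le2/k .
\end{align}

For $0<\eta\le1$, partition $\Theta$ into cubical \emph{blocks} $R$ of side $H=\pi/\lceil\pi k/\eta\rceil$, so that $\eta/2\le kH\le\eta$. Divide each block into cubical \emph{cells} $I$ of side $h=H/q$, where $q$ is a positive integer. Let $y_I$ be the center of $I$. The anchored points have weights $\nu(I)/A$, and the points of one block are translated together. They may leave $\Theta$, since $z_i=\cos y_i$ still defines a point of $\calZ$. We give continuous vector fields on $\Theta$ the norm
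\[
\|u\|=\sup_x\frac{|u(x)|}{k^d\nu_k(x)} .
\]

\begin{lemma}
\label{lem:correct}
There are $\eta,c_0,C>0$, independent of $k$ and $q$, and $C^\infty$ maps $M\mapsto\xi_R\in\R^d$ on the ball $\|M\|<c_0/k$, with derivatives of norm at most $C$, such that for all $f$ of degree at most $k$,
\begin{align}
\label{eq:correct}
\sum_R\sum_{I\subset R}\frac{\nu(I)}A\big(f(y_I+\xi_R)-f(y_I)\big)=\int_\Theta\nabla f\cdot M\,dx .
\end{align}
\end{lemma}

\begin{proof}
For a vector field $u$, put $\xi_R(u)=\frac A{\nu(R)}\int_Ru$. Doubling gives $\nu(R)\ge c\eta^s\sup_R\nu_k$, so $|\xi_R(u)|\le C\eta^{-s}\|u\|$. Define the smooth map
\[
\calE(u)(x)=\sum_R\int_R\Big[\Phi(x,y)-\sum_{I\subset R}\frac{\nu(I)}{\nu(R)}\int_0^1\Phi\big(x,y_I+t\xi_R(u)\big)\,dt\Big]u(y)\,dy .
\]
By \eqref{eq:reproduce}, the integral $\int\nabla f\cdot(u-\calE(u))\,dx$ equals the left side of \eqref{eq:correct} with $\xi_R=\xi_R(u)$. So it is enough to solve $u=M+\calE(u)$.

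Take $c_0$ to be a small multiple of $\eta^{s+1}$. Then $\|u\|\le2c_0/k$ implies $|\xi_R(u)|\le\eta/k$. By \eqref{eq:local}, the bracket is at most $C\eta\,\omega(x,y)$, and its derivative with respect to $\xi_R$ is at most $Ck\,\omega(x,y)$. By \eqref{eq:shell}, the derivative of $\calE$ at such a $u$ has norm at most
\[
C\eta+Ck\eta^{-s}\|u\|\le C'\eta .
\]
Fix $\eta$ so that this is at most $1/2$. As $\calE(0)=0$, the contraction principle gives a unique solution in the ball, and it satisfies $\|u\|\le2\|M\|$. By the inverse function theorem it is $C^\infty$ in $M$, with derivative of norm at most $2$.
\end{proof}

\subsection{The cluster scheme}
\label{sec:assemble}

We now construct the rule of theorem~\ref{thm:main}. The integer $q$ will be fixed at the end of the error estimate. Until then, constants do not depend on it. The anchored points carry the masses $\nu(I)/A$. The mobile points must carry
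\[
\sigma_\lambda(I):=\mu_\lambda(I)-\nu(I)/A\ge0,
\]
whose total is $1-1/A$.

\subsubsection{Weights}

Call two cells adjacent if their closures meet. Let $T_j$ be the set of cells that meet $G_{2^{-j}}$. Then $\emptyset=T_0\subset T_1\subset\cdots$. Let $j_*$ be the first index at which $T_j$ contains every cell. By \eqref{eq:slow}, $2^{j_*}\le Ck^s$. We identify a component $W$ of the graph $T_j$ with the union of its cells.

Points at level $j$ will have weight
\[
\bar w_j=2^{-j}\bar w_0,\qquad \bar w_0=\frac{1-1/A}{\lceil(kh)^{-d}\rceil}\in\big[(kh)^d/4,\ (kh)^d\big].
\]
For a component $W$ of $T_j$, let $\iota_j(W)$ be the largest multiple of $\bar w_j$ not exceeding $\inf_\lambda\sigma_\lambda(W)$. Set
\[
a_j(W)=\iota_j(W)-\sum_{W'\subset W}\iota_{j-1}(W'),
\]
where $W'$ runs over components of $T_{j-1}$. The sum is a multiple of $\bar w_j$ and is at most $\inf_\lambda\sigma_\lambda(W)$. So $a_j(W)$ is a nonnegative multiple of $\bar w_j$. We assign to $(j,W)$ exactly $a_j(W)/\bar w_j$ points of weight $\bar w_j$. None of this depends on $\lambda$.

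\subsubsection{Points}

We first share out the mass. Start from $\rho_0=\sigma_\lambda$, and for $j=1,\ldots,j_*$ put
\begin{align}
\label{eq:share}
\sigma_{j,W}=a_j(W)\,\frac{\rho_{j-1}|_W}{\rho_{j-1}(W)},\qquad
\rho_j=\rho_{j-1}-\sum_W\sigma_{j,W},
\end{align}
omitting every $W$ with $a_j(W)=0$. By induction, the mass removed from a component $W$ of $T_j$ in the first $j$ steps is $\iota_j(W)$. Indeed,
\[
\rho_{j-1}(W)=\sigma_\lambda(W)-\sum_{W'\subset W}\iota_{j-1}(W')\ge a_j(W),
\]
so the denominators are positive and $\rho_j\ge0$. At level $j_*$ the only component is $\Theta$, and $\iota_{j_*}(\Theta)=1-1/A$. Hence $\rho_{j_*}=0$ and $\sigma_\lambda=\sum_{j,W}\sigma_{j,W}$. Each $\sigma_{j,W}$ is a smooth function of the cell masses $\mu_\lambda(I)$.

For each $(j,W)$, walk through the cell centers of $W$ along a spanning tree, using each edge at most twice. Let $\Gamma$ be this path. Put the mass $\sigma_{j,W}(I)$ at the first visit to $y_I$, which defines masses $\tau_i$. Place the points at $\Gamma(t_r(\tau))$, with $t_r$ from lemma~\ref{lem:path} and $w=\bar w_j$.

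\subsubsection{Exactness}

We write the error of the uncorrected rule as $\int\nabla f\cdot M$. Define
\begin{align*}
M_0(x)&=\sum_I\int_I\int_0^1\Phi\big(x,y_I+t(y-y_I)\big)(y-y_I)\,dt\,d\mu_\lambda(y),\\
M_{j,W}(x)&=\sum_i\tau_iF_x(i)-\bar w_j\sum_rF_x(t_r),\qquad
F_x(t)=\int_0^t\Phi(x,\Gamma(t'))\Gamma'(t')\,dt',
\end{align*}
and $M=M_0+\sum_{j,W}M_{j,W}$. By \eqref{eq:reproduce}, for $\deg f\le k$,
\begin{align*}
\int\nabla f\cdot M_0&=\int f\,d\mu_\lambda-\sum_I\mu_\lambda(I)f(y_I),\\
\int\nabla f\cdot M_{j,W}&=\sum_I\sigma_{j,W}(I)f(y_I)-\bar w_j\sum_rf(\Gamma(t_r)).
\end{align*}
Their sum is the error of the rule with the anchored points at the $y_I$.

By \eqref{eq:local} and \eqref{eq:shell}, $\|M_0\|\le Ch$. Each edge of a walk has length $h$, and each cell has fewer than $3^d$ neighbors. So lemma~\ref{lem:path} and \eqref{eq:local} give
\[
|M_{j,W}(x)|\le Ch\,\bar w_j\sum_{I\subset W}\omega(x,y_I).
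\]
If $I\in T_j$, then $2^{-j}\le C\nu_k(y_I)$ by \eqref{eq:slow}. The weights decrease geometrically, so $\sum_{j:\,I\in T_j}\bar w_j\le C(kh)^d\nu_k(y_I)$. Consequently, by \eqref{eq:slow} and \eqref{eq:shell},
\[
\sum_{j,W}|M_{j,W}(x)|\le Chk^d\sum_Ih^d\omega(x,y_I)\nu_k(y_I)\le Chk^d\nu_k(x).
\]
Thus $\|M\|\le Ch$, with $C$ independent of $q$. Fix $q$ so large that $Ch<c_0/k$, and move the anchored points by the vectors $\xi_R(M)$ of lemma~\ref{lem:correct}. The resulting rule has degree $k$.

\subsubsection{Size and smoothness}

Now $h\asymp1/k$ and $\bar w_j\asymp2^{-j}$. There are $O(k^d)$ anchored points. Let $r_j$ be the number of components of $T_j$. For $j<j_*$, each component contains a cell $I$ adjacent to a cell outside $T_j$, and this forces $\nu_k(y_I)\asymp2^{-j}$. A given cell can play this role for only boundedly many $j$. Hence $\sum_{j\le j_*}r_j\le Ck^d$.

Distinct components $W'$ of $T_{j-1}$ have disjoint closures, so each component of $G_{2^{1-j}}$ lies in one of them. The total weight at level $j$ is therefore at most
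\begin{align*}
1-\frac1A-\sum_{W'}\iota_{j-1}(W')
&\le1-\sum_{W'}\inf_\lambda\mu_\lambda(W')+r_{j-1}\bar w_{j-1}\\
&\le\theta(G_{2^{1-j}})+r_{j-1}\bar w_{j-1}.
\end{align*}
Divide by $\bar w_j$ and sum over $j$. Since $\theta(G_t)$ is nondecreasing in $t$,
\[
N\le Ck^d+C\sum_{j\ge1}2^j\theta(G_{2^{1-j}})\le CB_k .
\]

The mobile points and the fields $M_{j,W}$ are smooth functions of the cell masses. The field $M_0$ is a trigonometric polynomial whose coefficients are integrals of bounded functions against $\mu_\lambda$. So the rule is smooth.

Differentiating \eqref{eq:share} gives $\sum_W\|\dot\sigma_{j,W}\|_1\le2\|\dot\rho_{j-1}\|_1$, and hence $\|\dot\rho_j\|_1\le3^j\|\dot\mu\|$. The numbers $3^{j_*}$, $1/\bar w_{j_*}$, $1/t_0$ and $N$, and the lengths of the walks, are all at most $Ck^C$. Lemma~\ref{lem:path} now bounds the speeds of the mobile points, and also $\|\dot M\|$, by $Ck^C\|\dot\mu\|$. Lemma~\ref{lem:correct} gives the same bound for the anchored points. Together with proposition~\ref{prop:lower}, this proves theorem~\ref{thm:main}.\qed

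\begin{remark*}
The bottleneck cost comes from continuity. If the points may jump, then $O(k^d\log2k)$ fixed weights always suffice. With $n$ cells, use the mobile weights $(1-\frac1A)\frac1n(1-\frac1n)^{i-1}$ for $i\le Cn\log2k$. Place each in turn on the cell with the most unassigned mass, which is at least that weight. Put the remainder, of weight at most $(2k)^{-C}$, at any cell center. The masses still unassigned can be joined to that center by segments, giving a field of norm $O(k^s(2k)^{-C})$. Lemma~\ref{lem:correct} then removes the error.
\end{remark*}

\subsection{Schemes across a gap}

Here we prove theorem~\ref{thm:gap}. We work in the coordinates $z$ with Euclidean norms. Constants may depend on the family and on the auxiliary numbers $t,\eta$, but not on $k$.

\begin{proposition}
\label{prop:gaplower}
Let $0<t<V_*$. There are $c,C_0>0$ such that, for large $k$, every reparameterizable rule with defect $\delta\le e^{-C_0k}$ at degree $k$ has $N\ge ce^{kt}$.
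\end{proposition}

\begin{proof}
Choose $t<t_1<t_2<V_*$. By compactness there are finitely many polynomials $g$, each with $\sup_K|g|\le1$, such that at every point of $\calZ\cap\{V\ge t_1\}$ one of them satisfies $|g|>e^{t\deg g}$. On $\R^d$, the function $|g|^{2\lfloor k/(2\deg g)\rfloor}$ is a nonnegative polynomial of degree at most $k$. It is at most $1$ on $K$, at most $e^{Ck}$ on $\calZ$, and at least $ce^{kt}$ at the point in question. Take $C_0\ge C$. Then any point of the rule that ever visits $\{V\ge t_1\}$ has weight at most $C_1e^{-kt}$. Call such points light.

Since $t_2<V_*$, some component $U$ of $\calZ\cap\{V<t_2\}$ has $\mu_\lambda(U)-\mu_{\lambda'}(U)=:10\beta>0$ for some $\lambda,\lambda'$. The function $\one_U$ is continuous on the compact set $F=\calZ\cap\{V\le t_1\}$, which contains $K$. By the theorems of Tietze and Weierstrass, there is a polynomial $f$ with $|f-\one_U|\le\beta$ on $F$ and $|f|\le2$ on $\calZ$. A point that is not light stays in $F$, so $\one_U$ is constant along it. For $k\ge\deg f$,
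\[
8\beta\le\int f\,d(\mu_\lambda-\mu_{\lambda'})\le2\beta+4\sum_{n\text{ light}}w_n+4\delta .
\]
For large $k$ the light points thus have total weight at least $\beta$, and so $N\ge\beta e^{kt}/C_1$.
\end{proof}

For the upper bound, fix $\eta>0$. Choose $0<t<V_*+\eta$ such that every component of $\calZ\cap\{V<t\}$ has constant mass. Only finitely many components meet $K$. Choose $r>0$ such that $V\le\eta$ on the complex $2r$-neighborhood of $K$, and the real $r$-neighborhood $K_r$ lies in $\calZ$. Apply regularity, the definition of $V$, and Cauchy's estimate to the partial derivatives of a real polynomial $f$ of degree at most $k$. With $P=Ce^{2\eta k}$, this gives
\begin{align}
\label{eq:BM}
\sup_{K_r}\big(|\nabla f|+|\nabla^2f|\big)\le P\|\nabla f\|_{L^2(\nu)},\qquad
\sup_{\{V<t\}}|\nabla f|\le Pe^{kt}\|\nabla f\|_{L^2(\nu)} .
\end{align}

Partition $K$ into at most $Ch^{-d}$ Borel sets $I$ of diameter at most $h=c_1P^{-2}$, each inside one component. Here $c_1$ is a small constant. Pick $z_I\in I$. On polynomials of degree at most $k$, modulo constants, put
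\[
\langle f,g\rangle=\sum_I\frac{\nu(I)}A\nabla f(z_I)\cdot\nabla g(z_I),\qquad\|f\|^2=\langle f,f\rangle .
\]
By \eqref{eq:BM}, $\|\nabla f\|_{L^2(\nu)}\le\sqrt A\|f\|+hP\|\nabla f\|_{L^2(\nu)}$. Hence $\|\nabla f\|_{L^2(\nu)}\le2\sqrt A\|f\|$, and we have an inner product.

The anchored points will be $z_I+\nabla g(z_I)$, with weights $\nu(I)/A$, zero weights being omitted. Define $\Psi(g)$ by
\[
\langle\Psi(g),f\rangle=\sum_I\frac{\nu(I)}A\big(f(z_I+\nabla g(z_I))-f(z_I)\big).
\]
If $\|g\|\le c/P$, the displaced points lie in $K_r$. By \eqref{eq:BM} and Cauchy--Schwarz, the derivative of $\Psi$ at $g$ then differs from the identity by at most $CP\|g\|\le1/2$. So $\Psi$ has a smooth, $2$-Lipschitz right inverse on a ball of radius $c_2/P$ about $0$, with $c_2$ independent of $c_1$.

Let $U$ be a component that meets $K$. The set $K\cap U$ is compact, so any two of its points are joined in $U$ by a polygonal path with a bounded number of segments. There is thus a polygonal path in $U$, with at most $Ch^{-d}$ segments, through all the $z_I$ in $U$. The masses $\mu_\lambda(I)-\nu(I)/A$ on it have a constant sum. If that sum is positive, represent them by $n$ points of equal weight, using lemma~\ref{lem:path}. By \eqref{eq:BM}, the uncorrected rule has error at most
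\[
C\big(hP+h^{-d}Pe^{kt}/n\big)\|f\| .
\]
This is less than $c_2\|f\|/P$ when $c_1$ is small and $n=\lceil C'P^2h^{-d}e^{kt}\rceil$ with $C'$ large. The right inverse of $\Psi$ then makes the rule exact. Its size is $O(P^{2d+2}e^{kt})=O(e^{k(V_*+(4d+5)\eta)})$.

The rule is smooth. Every quantity in the derivative bound of lemma~\ref{lem:path} and in \eqref{eq:BM} is $e^{O(k)}$, so $|\dot z_n|\le e^{O(k)}\|\dot\mu\|$. Since $\eta$ is arbitrary, this and proposition~\ref{prop:gaplower} prove theorem~\ref{thm:gap}.\qed

\subsection{From moments to densities}

It remains to prove theorem~\ref{thm:qc}. The passage between moments and Gaussian mixtures through Hermite polynomials is standard~\cite{WY,MWY}. We take $\gamma=1$, since other values only change the estimates by factors $e^{O(k)}$. For a multi-index $a$ of total degree $|a|$, let $H_a$ be the probabilists' Hermite polynomial, and let
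\[
e_a=\int z^a\,d\mu_\lambda-\sum_nw_nz_n(\lambda)^a .
\]
Then
\[
p_\lambda-q_\lambda=\sum_a\frac{e_a}{a!}H_a\phi,\qquad
\|H_a\phi\|_{L^1}\le\sqrt{a!},\qquad
e_a=\int H_a\,(p_\lambda-q_\lambda).
\]

For the smooth rules of degree $k$ constructed above, $e_a\equiv0$ when $|a|\le k$. For the other indices, $|e_a|\le2$ and $|\dot e_a|\le|a|e^{O(k)}\|\dot\mu\|$. As $a!\ge|a|!/d^{|a|}$,
\[
\|p_\lambda-q_\lambda\|_{L^1}\le e^{O(k)}k^{-k/2},\qquad
\|\dot p-\dot q\|_{L^1}\le e^{O(k)}k^{-k/2}\|\dot\mu\| .
\]
Fix $0<\eta<1$ and take $k=\lceil(1+\eta)\kappa\rceil$. Then $e^{O(k)}k^{-k/2}=\eps^{1+\eta+o(1)}\le\eps$ for small $\eps$. Theorems~\ref{thm:main} and~\ref{thm:gap}, with \eqref{eq:growth}, give the upper bounds.

Conversely, suppose $\|p_\lambda-q_\lambda\|_{L^1}\le\eps$ for all $\lambda$. We have $H_a(x)=\E\{(x+iG)^a\}$ for a standard Normal vector $G$. For fixed $r>1$ and $|a|\le k$, H\"older's inequality gives
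\[
|e_a|\le\eps^{1-1/r}\Big(\int|H_a|^r(p_\lambda+q_\lambda)\Big)^{1/r}\le\eps^{1-1/r}e^{O(k)}k^{k/2}.
\]
Expansion in Chebyshev polynomials shows that the absolute values of the coefficients of a polynomial $f$ of degree at most $k$ sum to at most $e^{O(k)}\sup_\calZ|f|$. So the defect at degree $k$ is at most $\eps^{1-1/r}e^{O(k)}k^{k/2}$.

Take $k=\lfloor(1-\eta)\kappa\rfloor$ and $r=2/\eta$. The defect is then at most $\eps^{\eta/2+o(1)}$, which is eventually smaller than $e^{-C_0k}$ for every fixed $C_0$. Propositions~\ref{prop:lower} and~\ref{prop:gaplower}, with \eqref{eq:growth}, give the lower bounds. In the case of gaps, let $\eta\to0$.\qed

\begin{thebibliography}{99}

\bibitem{BLPW}
T.~Bloom, N.~Levenberg, F.~Piazzon, and F.~Wielonsky.
\newblock Bernstein--Markov: a survey.
\newblock arXiv:1512.00739, 2015.

\bibitem{BRV}
A.~Bondarenko, D.~Radchenko, and M.~Viazovska.
\newblock Optimal asymptotic bounds for spherical designs.
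\newblock {\em Annals of Mathematics}, 178:443--452, 2013.

\bibitem{DF}
F.~Dai and H.~Feng.
\newblock Chebyshev-type cubature formulas for doubling weights on spheres, balls and simplexes.
\newblock arXiv:1705.04864, 2017.

\bibitem{DL}
J.~Dillon and I.~Langmore.
\newblock Quadrature Compound: An approximating family of distributions.
\newblock arXiv:1801.03080, 2018.

\bibitem{EEGGP}
M.~Ehler, U.~Etayo, B.~Gariboldi, G.~Gigante, and T.~Peter.
\newblock Asymptotically optimal cubature formulas on manifolds for prefixed weights.
\newblock arXiv:1810.01106, 2018.

\bibitem{GP}
S.~Gilboa and R.~Peled.
\newblock Chebyshev-type quadratures for doubling weights.
\newblock arXiv:1507.01505, 2015.

\bibitem{Hartigan}
J.~A. Hartigan.
\newblock {\em Clustering Algorithms}.
\newblock Wiley, 1975.

\bibitem{Kane}
D.~M. Kane.
\newblock Small designs for path-connected spaces and path-connected homogeneous spaces.
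\newblock {\em Transactions of the American Mathematical Society}, 367, 2015.

\bibitem{MWY}
Y.~Ma, Y.~Wu, and P.~Yang.
\newblock On the best approximation by finite Gaussian mixtures.
\newblock arXiv:2404.08913, 2024.

\bibitem{MT}
G.~Mastroianni and V.~Totik.
\newblock Weighted polynomial inequalities with doubling and $A_\infty$ weights.
\newblock {\em Constructive Approximation}, 16:37--71, 2000.

\bibitem{SDDD}
A.~Salmona, V.~De~Bortoli, J.~Delon, and A.~Desolneux.
\newblock Can push-forward generative models fit multimodal distributions?
\newblock In {\em Advances in Neural Information Processing Systems}, 2022.

\bibitem{TLEB}
E.~Tam, Q.~Liu, B.~Engelhardt, and R.~Bai.
\newblock Intrinsic gradient barriers in pushforward deep generative models.
\newblock arXiv:2610.34484, 2026.

\bibitem{WY}
Y.~Wu and P.~Yang.
\newblock Optimal estimation of Gaussian mixtures via denoised method of moments.
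\newblock {\em Annals of Statistics}, 48, 2020.

\end{thebibliography}
\end{document}
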